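# Adaptive Optimization of Submodular Functions with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner often discovers the cost of an observation only after requesting it. We study the adaptive maximization of a monotone submodular function under a budget, where the cost of an item is random and arbitrarily correlated with its outcome. The best approximation ratios known for this problem are below 0.2, while the known upper bound is $1-1/e$. We show that an arbitrarily small safety margin closes the gap. For every fixed $\varepsilon>0$, a polynomial-time policy with budget $(1+\varepsilon)B$ earns a $(1-1/e-\varepsilon)$ fraction of the value of the best adaptive policy with budget $B$. We also show that the margin is necessary when a policy may never risk exceeding its budget: without it, polynomially many value queries cannot give the ratio 0.585.

## 1 Introduction

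The time needed to annotate a document depends on what the document turns out to contain. The duration of a training run is correlated with the quality of the resulting model. In such tasks the learner selects items one at a time, sees their outcomes and costs, and decides how to spend what remains of a budget. The utility of the collected outcomes typically has diminishing returns.

When outcomes and costs are deterministic, the optimal approximation ratio is $1-1/e$ (Sviridenko 2004; Nemhauser and Wolsey 1978). For random costs, Fukunaga et al. (2019) obtained $(1-e^{-1/4})/2\approx0.11$ for policies that never risk an overflow. Yang et al. (2022) obtained $(1-e^{-1/2})/2\approx0.197$ when an overflow is allowed but ends the process. To our knowledge, it has remained open whether $1-1/e$ is attainable, even with a slightly enlarged budget.

Our starting point is an idea that Doerr et al. (2020) used to choose a fixed set under a chance constraint. They replace random weights by a tractable surrogate and let a margin, sized by a tail inequality, absorb the difference. Since the margin is of lower order than the budget, the greedy guarantee survives. We carry this idea over to adaptive policies. Expected costs are too coarse a surrogate here, because one outcome can consume most of the budget. We therefore use an unbiased rounding of each cost to a grid of constant size.

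### 1.1 Our Results

We allow several actions per item and a fixed number $d$ of resources. The two positive results hold for both treatments of overflow.

- With budget $(1+\varepsilon)B$, the ratio $1-1/e-\varepsilon$ is attainable in polynomial time (Theorem 4). The constant $1-1/e$ is optimal.
- Without a margin, the ratio $(1-1/e)/2-\varepsilon\approx0.316$ is attainable if $d=1$ and no single outcome costs more than, say, $0.99B$. The ratio tends to $1-1/e$ as costs become smaller (Theorem 5).
- Without a margin or a bound on the costs, the ratio $0.585$ is unattainable for policies that never risk an overflow (Theorem 6).

The main step is an optimal algorithm for the rounded instance. We compress the optimal policy into a tree of constant size. The choice of items at the nodes of this tree is described by a polytope, over which we run continuous greedy. The exponent of the running time grows extremely fast with $1/\varepsilon$, so the algorithm is of theoretical interest.

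### 1.2 Related work

For linear objectives, the problem is the stochastic knapsack problem of Dean, Goemans, and Vondrák (2008). Gupta et al. (2011) added correlations and cancellations, and Ma (2018) obtained the ratio $1/2-\varepsilon$ in that setting. With a margin, Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) obtained $1-\varepsilon$. These two papers developed the discretization of costs and the block-adaptive policies on which we build; see also Fu, Li, and Xu (2018). They summarize the reward of a block by one number, which is not possible for a submodular objective. Barak and Talgam-Cohen (2026) study limited adaptivity in the linear problem.

For submodular objectives, Asadpour and Nazerzadeh (2016) obtained $1-1/e$ for independent outcomes under a matroid constraint. Parthasarathy (2020) obtained a constant ratio with random costs for adaptive submodular utilities. These allow dependence between items, which we do not cover.

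We also use continuous greedy (Calinescu et al. 2011), color coding (Alon, Yuster, and Zwick 1995), and the symmetry gap method (Vondrák 2013). Our recursive labels are a discretized form of the adapted distributions of Hoover and Keisler (1984). Theorem 5 trades a margin for a constant factor, as Bhalgat (2011) did for linear objectives.

Section 2 introduces the problem and our policies. Section 3 determines the margin. Sections 4 and 5 treat integer and arbitrary costs, and Section 6 proves the hardness result.

## 2 Submodular Functions with Random Costs

There are $n$ items. Item $i$ has a finite set $A_i$ of actions, and action $a$ has a finite set $E_a$ of outcomes. All these sets are disjoint. We write $E_i$ for the outcomes of item $i$, and $A$ and $E$ for the sets of all actions and outcomes.

Playing $a$ produces $o\in E_a$ with probability $p(o)>0$, independently of the past. The outcome has a cost $c(o)\in\mathbb Q_{\ge0}^d$. Probabilities and costs are given in binary. The objective $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $f(T\mid S)=f(S\cup T)-f(S)$.

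A policy plays actions one at a time, at most one per item, and may stop at any time. An outcome *fits* if the total cost, including its own, is at most $B$ in every coordinate. The value of a policy is the expected $f$-value of its fitting outcomes. We consider two rules.

- **Overflow rule.** Any action may be played. The first outcome that does not fit is lost and ends the run.
- **Safe rule.** An action may be played only if each of its outcomes would fit.

Let $\mathrm{OPT}(B)$ be the optimal value under the rule in force. Everything before Section 6 holds for both rules.

Actions can represent fidelity levels or cutoff times. A monotone lattice-submodular function of item states, as in Fukunaga et al. (2019), is covered by evaluating it at the largest state present for each item.

The *gain* $g_t$ of the $t$-th play is the marginal value of its outcome if that outcome fits, and zero otherwise.

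**Lemma 1.** *At any point of any policy, the conditional expectation of the sum of all later gains is at most $\mathrm{OPT}(B)$.*

*Proof.* The rest of the policy can be run from scratch with the full budget. By submodularity, its gains can only increase. ∎

For $z\in\mathbb R^E_{\ge0}$, let $R(z)$ contain each $o$ independently with probability $1-e^{-z_o}$. Put $\Phi(z)=\mathbb E f(R(z))$. We use two facts.

**(F1)** We have $\partial\Phi/\partial z_o=\mathbb E f(o\mid R(z))$, and $\partial^2\Phi/\partial z_o\partial z_{o'}\in[-f(o),0]$. In particular, $\Phi(\theta z)\ge\theta\Phi(z)$ for $\theta\in[0,1]$.

**(F2)** If $T_1,T_2,\dots$ are independent random sets of size at most one and $z_o=\sum_j\Pr[o\in T_j]$, then $\mathbb E f(\bigcup_jT_j)\ge\Phi(z)$.

The first follows by differentiation. For the second, let $z^j_o=\Pr[o\in T_j]$ and replace the sets $T_j$ one at a time by independent sets $R(z^j)$. For every fixed $S$, we have $\mathbb E f(R(z^j)\mid S)\le\sum_o z^j_of(o\mid S)=\mathbb Ef(T_j\mid S)$.

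### 2.1 Tree Policies

Suppose that the costs are integers and the budget is an integer $L$. Fix $0<\eta\le\varepsilon\le1/10$ and integers $K,C,N$ with $K\eta^2\le\varepsilon$. Put $\kappa=\varepsilon/(4N^2)$. Fix a coloring $\chi$ of the items with colors $1,\dots,C$.

A *skeleton* is a rooted tree with at most $N$ nodes and depth at most $2K$. Each non-root node $w$ has a probability $q_w>0$, and the probabilities of siblings sum to one. Let $P(w)$ be their product along the path to $w$. Each node has a residual budget $L_v\in\{0,\dots,L\}^d$, which is nonincreasing along paths. There are three kinds of inner nodes.

- A *coin node* has no further data.
- A *single node* has a color in $\{0,\dots,C\}$. The nonzero colors on any path are distinct.
- A *block node* $v$ has one *quiet* child. Its other children are *loud* and have total probability $h_v\le\eta/2$.

Loud children and children of single nodes are called *exits*. Some exits that are leaves are marked as *sinks*. They represent an overflow.

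For a skeleton and a set $Q$ of items, we define a polytope $\mathcal P$. It has variables $x_{v,a},y_{w,o}\ge0$, where $v$ is a single or block node and $w$ is a child of $v$.

**(P1)** For $o\in E_a$, we have $\sum_{w\text{ child of }v}y_{w,o}=p(o)x_{v,a}$.

**(P2)** For every exit $w$, we have $\sum_oy_{w,o}\le q_w$.

**(P3)** For every item $i$ and every path, the sum of $x_{v,a}$ over $a\in A_i$ and the block nodes $v$ of the path is at most one.

**(P4)** Unless $w$ is a sink, $y_{w,o}>0$ requires $c(o)\le L_v-L_w$. If $w$ is quiet, it requires $c(o)=0$. At a single node, $x_{v,a}>0$ requires that the item of $a$ has the color of $v$. Under the safe rule, $x_{v,a}>0$ always requires $c(o)\le L_v$ for all $o\in E_a$.

**(P5)** Actions of items in $Q$ have $x_{v,a}=0$ at block nodes. For $i\notin Q$ and every exit $w$, we have $\sum_{o\in E_i}y_{w,o}\le\kappa q_w$.

For a leaf $\ell$, with sums taken over the path to $\ell$, define
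$$z^\ell_o(y)=\sum_{w\text{ quiet}}y_{w,o}+\sum_{w\text{ non-sink exit}}\frac{y_{w,o}}{q_w}.$$
Our surrogate objective is
$$G(y)=\sum_\ell P(\ell)\,\Phi(z^\ell(y)).$$

To *route* an outcome $o\in E_a$ at $v$ means to draw a child $w$ with probability $y_{w,o}/(p(o)x_{v,a})$. To *simulate* an action means to sample an outcome without playing it.

**Algorithm 1: Tree Policy for $(x,y)\in\mathcal P$**

1. For every single node $v$, independently draw an action $a_v$. It equals $a$ with probability $x_{v,a}$ and is void with the remaining probability. The items of the drawn actions are *reserved*.
2. For every item $i$, draw $U_i$ uniformly from $[0,1)$. Going down each path, assign to the pairs $(v,a)$, with $v$ a block node and $a\in A_i$, consecutive disjoint subintervals of $[0,1)$ of lengths $x_{v,a}$.
3. Walk down from the root.
   - At a coin node, move to $w$ with probability $q_w$.
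   - At a single node, play $a_v$, route its outcome, and move to that child. If $a_v$ is void, move to $w$ with probability proportional to $q_w-\sum_oy_{w,o}$.
   - At a block node, go through the actions whose interval contains the $U_i$ of their item. Play each and route its outcome. Simulate it instead if its item is reserved, or if an earlier outcome at this node was routed to a loud child. Then send a dummy to each loud child $w$ with probability $(1+\eta)q_w-\sum_oy_{w,o}$, these choices being mutually exclusive. If nothing went to a loud child, move to the quiet child. If exactly one outcome or dummy did, follow it. Otherwise stop.

### 2.2 Concentration and Symmetry

We need the maximal form of Chebyshev's inequality.

**Theorem 1 (Kolmogorov–Doob).** *If $(Z_t)_{t\le n}$ is a martingale with $Z_0=0$, then $\Pr[\max_t|Z_t|>D]\le D^{-2}\sum_t\mathbb E(Z_t-Z_{t-1})^2$.*

Section 6 uses the bound of Hoeffding (1963). An average of $m$ variables in $[0,1]$, drawn independently or without replacement, deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2m}$. It also uses the smoothing lemma of Vondrák (2013), applied to the function $\min\{|S|,1\}$ and then shifted and rescaled.

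**Theorem 2 (Vondrák).** *For every $r\ge2$ and $\varepsilon>0$, there are $\delta>0$ and a nondecreasing function $H_r:[0,1]^r\to[0,1]$ with $H_r(0)=0$ such that:*

1. *$H_r(u+s)-H_r(u)\ge H_r(u'+s)-H_r(u')$ whenever $u\le u'$ and $s\ge0$;*
2. *$|H_r(u)-1+\prod_j(1-u_j)|\le\varepsilon$;*
3. *$H_r(u)=H_r(\bar u,\dots,\bar u)$ whenever all $u_j$ are within $\delta$ of their mean $\bar u$.*

## 3 Safety Margin Conditions

Let $M$ and $D$ be positive integers, and scale the costs so that $B=M$. Round each coordinate of each realized cost $c$ independently to one of its neighboring integers, preserving the mean. Call the result $\hat c$.

The *rounded instance* has outcomes $(o,\hat c)$, costs $\hat c$, and budget $L=M+D+1$. Its objective ignores the component $\hat c$. Let $\widehat{\mathrm{OPT}}$ be its optimum. The next lemma is an adaptive counterpart of the Chebyshev condition of Doerr et al. (2020).

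**Lemma 2.** *Suppose that $D\ge\sqrt{d(L+1)/\alpha}$. Then $\widehat{\mathrm{OPT}}\ge(1-\alpha)\mathrm{OPT}(B)$. Moreover, a policy of value $Y$ for the rounded instance gives a policy for the original instance with budget $M+2D+2$ and value at least $Y-\alpha\widehat{\mathrm{OPT}}$.*

*Proof.* Run a policy for either instance, recording both costs. Let $Z_t$ be the sum of $\hat c-c$ over the first $t$ plays. Each coordinate is a martingale with increments in $[-1,1]$. The conditional variance of an increment is at most
$$\mathbb E\min\{c,1\}=\mathbb E\min\{\hat c,1\}.$$
All outcomes but the last fit into a budget of at most $L$. Hence the variances sum to at most $L+1$ in expectation. Theorem 1 and a union bound give $\Pr[\max_t\|Z_t\|_\infty>D]\le\alpha$.

Stop the policy as soon as $\|Z_t\|_\infty>D$. By Lemma 1, this loses at most $\alpha$ times the optimum of its instance. For the stopped policy, the two total costs differ by at most $D+1$ after any possible outcome of any play. It can therefore be run in the other instance, under either rule, with a budget larger by $D+1$. Applying this in both directions proves the two claims. ∎

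Since $D$ need only be of order $\sqrt M$, the margin is an arbitrarily small fraction of the budget when $M$ is a large constant.

## 4 Integer Costs and a Bounded Budget

**Theorem 3.** *For fixed $d$, $L$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm for integer costs that produces a policy with budget $L$ and expected value at least $(1-1/e-\varepsilon)\mathrm{OPT}(L)$.*

We first show that Algorithm 1 earns almost $G(y)$. We then construct a skeleton on which continuous greedy makes $G$ large. For the analysis, we normalize $\mathrm{OPT}(L)=1$.

### 4.1 The Value of a Tree Policy

**Lemma 3.** *Algorithm 1 is a valid policy with budget $L$, and its value is at least $(1-4\varepsilon)G(y)$.*

*Proof.* No item is played twice. Indeed, the single nodes of a path use distinct colors, reserved items are not played in blocks, and the intervals in step 2 are disjoint. By (P4), every real play at $v$ is made with a remaining budget of at least $L_v$, and its outcome fits unless it is routed to a sink. The safe rule, if in force, is also respected.

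Fix a leaf $\ell$. We compare the policy with an ideal experiment consisting of the following independent draws.

- For a child $w$ of a single node on the path, let $\xi_w=o$ with probability $y_{w,o}/q_w$.
- For a loud node $w$ on the path, let $\xi_w=o$ with probability $y_{w,o}/((1+\eta)q_w)$.
- For an item $i$, let $\nu_i=o\in E_i$ with probability $\sum_wy_{w,o}$, summed over the quiet nodes of the path.
- For a single node off the path, draw $a_v$ as in step 1.

Each draw is void with the remaining probability. Let $T$ consist of all $\nu_i$ and all $\xi_w$ with $w$ not a sink. By (F1) and (F2),
$$\mathbb Ef(T)\ge\Phi(z^\ell(y))/(1+\eta).\tag{1}$$

*Conflicts.* Call the draws $\xi_w$ and $a_v$ *special*. There are at most $N$ of them. By (P5), each belongs to a given item outside $Q$ with probability at most $\kappa$. Only items outside $Q$ occur in blocks.

Obtain $T'$ by omitting $\nu_i$ whenever item $i$ has a special draw. By submodularity, the loss is at most the sum of $f(\nu_i\mid\nu_1,\dots,\nu_{i-1})$ over these items. By independence, its expectation is at most $N\kappa\,\mathbb Ef(T)$.

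Let $\mathcal B$ be the event that $\xi_w$, for some loud $w$, shares its item with another special draw. Fix such a pair. Bound $f(T)$ by the value of the contribution of $\xi_w$ plus the value of all other contributions. The pair collides with probability at most $\kappa$, both given $\xi_w$ and given all other draws. Summing over pairs gives $\mathbb E[f(T)\mathbf 1_{\mathcal B}]\le2N^2\kappa\,\mathbb Ef(T)$. Therefore
$$\mathbb E[f(T')\mathbf 1_{\neg\mathcal B}]\ge(1-3N^2\kappa)\,\mathbb Ef(T).\tag{2}$$

*Reaching the leaf.* For each item, sample in advance the block of the path in which it occurs, if any, together with its outcome and route. These samples are independent across items. Let $u_i$ be the probability that item $i$ is routed to a loud child. Then $u_i\le\kappa N$ and $\sum_iu_i\le N$.

We use $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$, and $e^{-s}(1-h+s)\ge1-h$ for $0\le s\le h\le1$. They show that the product, over all items and dummies, of the probabilities of not being routed to a loud child is at least
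$$e^{-\kappa N^2}\prod_v\bigl(1-(1+\eta)h_v\bigr),\tag{3}$$
where $v$ ranges over the block nodes of the path.

Now prescribe, for each loud node $w$ on the path, the outcome or dummy routed to it, using distinct items. The probability that exactly these loud routings occur is at least (3) times $\prod_w(1+\eta)q_w$ times the ideal probability of the prescription. Here a dummy corresponds to a void draw. Since $h_v\le\eta/2$,
$$1-(1+\eta)h_v\ge(1-\eta^2)(1-h_v),\qquad(1+\eta)\bigl(1-(1+\eta)h_v\bigr)\ge1.$$
We apply the first inequality at blocks left through the quiet child, and the second at the other blocks. Coin and single nodes have exactly their ideal probabilities.

Thus every configuration of special draws outside $\mathcal B$ occurs, jointly with reaching $\ell$, with at least $e^{-\kappa N^2}(1-\eta^2)^{2K}P(\ell)$ times its ideal probability.

Given such a configuration, the remaining items are independent and are conditioned only on not being routed to a loud child. This can only increase the probability of each quiet outcome. The collected set can therefore be coupled to contain $T'$. Combining this with (1) and (2), and summing over leaves, bounds the value from below by
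$$e^{-\varepsilon/4}(1-2\varepsilon)(1-3\varepsilon/4)\,G(y)/(1+\eta)\ge(1-4\varepsilon)G(y).\qquad∎$$

### 4.2 A Skeleton for the Optimal Policy

**Lemma 4.** *From $\varepsilon,L,d$ one can compute a finite list of parameter tuples $(\eta,K,C,N)$ such that, for every instance, one tuple has the following property. For each coloring $\chi$, there are a skeleton whose probabilities have denominators at most $N$, a set $Q$ with $|Q|\le N/\kappa$, a point $(x^*,y^*)\in\mathcal P$, and a number $\Gamma_\chi\le1$ such that*
$$\langle\nabla G(y),y^*\rangle\ge\Gamma_\chi-3\varepsilon-G(y)\qquad\text{for all }y\ge0.\tag{4}$$
*For a uniformly random coloring, $\mathbb E\,\Gamma_\chi\ge1-8\varepsilon$.*

*Proof.* Put $\Lambda=dL+2$. For $\gamma\le1/2$ and $\eta\le\varepsilon^2\gamma/(13\Lambda)$, let
$$K=\lceil12\Lambda/(\varepsilon\eta\gamma)\rceil,\qquad C=\lceil\Lambda/(\varepsilon\gamma)\rceil.$$
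Then $K\eta^2\le\varepsilon$. Step 3 below gives a computable bound $N\ge K$ that depends only on $\gamma,\eta,\varepsilon,L,d$.

Put $\eta'=\varepsilon/N^2$. For fixed $\gamma$, iterate $\eta\mapsto\eta'$ from $\varepsilon^2\gamma/(13\Lambda)$ to obtain $C$ disjoint intervals $(\eta',\eta]$. Let $\gamma'$ be the smallest value of $\min\{\eta\gamma/8,\ \varepsilon^2/(4N^3)\}$ over these intervals. Iterate $\gamma\mapsto\gamma'$ from $1/2$ to obtain $\lceil2/\varepsilon\rceil$ disjoint intervals $(\gamma',\gamma]$. The list consists of all tuples met in this way.

**Step 1: Separating scales.** Fix a deterministic optimal policy $\pi$. Define the *mass* of its $t$-th play as
$$m_t=\mathbb E[g_t\mid\text{past}]+\Pr[\text{its cost is nonzero}\mid\text{past}].$$
A run has at most $dL+1$ nonzero costs, so $\mathbb E\sum_tm_t\le\Lambda$. By averaging, one of the intervals $(\gamma',\gamma]$ satisfies
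$$\mathbb E\sum_tg_t\,\mathbf 1\{m_t\in(\gamma',\gamma]\text{ or }g_t\in(\gamma',\gamma]\}\le\varepsilon.\tag{5}$$

Call a play *heavy* if $m_t>\gamma$, *light* if $m_t\le\gamma'$, and *medium* otherwise. An outcome of a light play is *loud* if it has nonzero cost or gain above $\gamma$. The *hazard* $\theta_t$ of a play is its conditional probability of a loud outcome. It is zero unless the play is light, in which case $\theta_t\le m_t/\gamma\le\eta/8$. The expected numbers of heavy plays and of loud outcomes are each at most $\Lambda/\gamma$.

A *spine* from a node of the decision tree of $\pi$ is a random continuation in which each light outcome is drawn conditionally on not being loud. It ends when the run ends or just before a heavy play.

Whenever the actual run has a loud outcome at time $\tau$, attach an independent spine that starts by repeating play $\tau$. The *distance* of an item on this spine is the total hazard of the spine's plays preceding it. Items not on the spine have infinite distance. Let $\operatorname{dist}(\tau,t)$ be the distance of the item actually played at time $t>\tau$.

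By Lemma 1, $\mathbb E\sum_{\tau\text{ loud}}\sum_{t>\tau}g_t\le\Lambda/\gamma$. The spines do not depend on which interval $(\eta',\eta]$ we choose. Hence one of the $C$ intervals satisfies
$$\mathbb E\sum_{\tau\text{ loud}}\sum_{t>\tau}g_t\,\mathbf 1\{\operatorname{dist}(\tau,t)\in(\eta',\eta]\}\le\varepsilon.\tag{6}$$
This fixes the tuple.

**Step 2: Stages.** We divide the run into stages. A heavy play forms a *single stage*. Any other play starts a *block stage*.

The *plan* of a block stage follows the actual run until its first loud outcome, and from there follows the attached spine instead. The plan ends as soon as its total hazard reaches $\eta/8$, its next play is heavy, or the run that it follows ends. Its total hazard is thus at most $\eta/4$.

If the plan meets no loud outcome, the stage is *quiet* and coincides with its plan. Otherwise the stage ends with the loud outcome, and the later plays of the plan are *discarded*. This loud outcome, or the outcome of a single stage, is the *exit outcome*. After the run has ended, all stages are empty quiet blocks.

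Multiplying the probabilities along a plan shows that it is distributed as the initial part of a spine. Given the plan, the stage ends at its $s$-th play with the loud outcome $o$ with probability
$$p(o)\prod_{s'<s}(1-\theta_{s'})\le p(o),$$
and it is quiet with probability $\prod_s(1-\theta_s)$.

Let $W_k$ be the total gain along the plan of stage $k$, or zero for a single stage. A plan is actually executed with conditional probability at least $1/2$, so
$$\sum_k\mathbb EW_k\le2.\tag{7}$$

Every nonempty stage except the last is single, precedes a heavy play, ends with a loud outcome, or accumulates hazard at least $\eta/8$. The expected number of nonempty stages is therefore at most $3\Lambda/\gamma+8\Lambda/(\eta\gamma)+1\le\varepsilon K$. There are more than $K$ of them with probability at most $\varepsilon$.

**Step 3: Labels.** Reveal the first $K$ stages in $2K$ steps. Step $2k-1$ reveals the kind of stage $k$ and its plan or heavy action. Step $2k$ reveals how the stage ends.

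The *tag* $b_j$ records the following data after step $j$:

- the budget remaining after the last completed stage, taken to be zero once the run has ended;
- the set of colors of the heavy plays so far;
- for odd $j$, the kind of stage and, for a single stage, the color of its item, replaced by $0$ if an earlier heavy play had that color;
- for even $j$, whether the stage was quiet and whether its exit outcome overflowed.

We define *labels* backwards, starting from $\lambda_{2K}=b_{2K}$. Suppose that $\lambda_{j+1}$ takes values in a finite set $\mathcal L_{j+1}$. Let $r_j$ be its conditional distribution after step $j$, with one modification: each possible loud exit outcome $o$ is given the weight $p(o)$ instead of its true probability. Since $\prod_s(1-\theta_s)\le1-\sum_s\theta_s+(\sum_s\theta_s)^2/2$, the total weight is at most $1+\eta^2/32$.

Round each entry of $(1-\eta^2)r_j$ up to a multiple of $1/\lceil2|\mathcal L_{j+1}|/\eta^2\rceil$. The entries still sum to at most one. Add the deficit to a positive entry, choosing the quiet label when the next step ends a block stage. Call the resulting distribution $q_j$, and put $\lambda_j=(b_j,q_j)$.

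Each label thus specifies a distribution for the next one. Starting from the deterministic label $\lambda_0$, the label sequences of positive probability form a tree. Its nodes at even depth are coin nodes. The others are single or block nodes according to their tags, which also supply the residual budgets and colors. We turn overflowing exits into sinks by deleting their descendants.

Every transition in this tree is possible for the run of $\pi$. Hence budgets are nonincreasing and nonzero colors do not repeat. A block has one quiet child, and its loud children have total probability at most $\eta/4+\eta^2/2\le\eta/2$. So the tree is a skeleton. Choose $N\ge K$ to bound its size, its denominators, and all values $1/P(\ell)$. By backward induction, this bound depends only on $K,C,\eta,L,d$.

We couple a walk on the skeleton to the run. At each step, an independent coin *cuts* the coupling with probability $\eta^2$. Before the first cut, the walk takes the true next label. At the first cut, it draws from
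$$\eta^{-2}\bigl(q_j-(1-\eta^2)\Pr[\lambda_{j+1}=\cdot\mid\text{steps up to }j]\bigr),$$
which is a probability distribution. Afterwards it follows the skeleton's probabilities independently of the run.

Given everything revealed so far, the walk always moves according to $q$. Consequently, if an event $\mathcal E$ is determined by step $j$, the node $v$ has depth $j$, and the leaf $\ell$ lies below $v$, then
$$\Pr[\mathcal E\mid\text{walk visits }v]=\Pr[\mathcal E\mid\text{walk ends at }\ell].\tag{8}$$

**Step 4: A feasible point.** A heavy play is *active* if its tag has a nonzero color. A light play in a plan is *active* unless its item occurred at distance above $\eta'$ in the discarded part of an earlier plan.

Each outcome of an active play *leads to* a label. For an outcome of a heavy play, or a loud outcome, this is the label obtained if the stage ends with it. For any other outcome, it is the label obtained if the stage is quiet.

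For a node $v$ at odd depth $j$, let $\mathcal E_a$ be the event that there is no cut up to step $j$ and that $a$ has an active play in the stage revealed at step $j$. For $o\in E_a$, define
$$x^*_{v,a}=(1-\varepsilon)\Pr[\mathcal E_a\mid v],\qquad y^*_{w,o}=(1-\varepsilon)\,p(o)\Pr[\mathcal E_a,\ o\text{ leads to }w\mid v].$$
Conditions (P1) and (P4) hold by construction. Condition (P2) follows from $(1-\varepsilon)r_j\le q_j$.

For (P3), fix an item $i$. All its occurrences in plans, except possibly the last, are discarded. Its number of active occurrences is therefore at most $1+J$, where $J$ counts its discarded occurrences at distance at most $\eta'$. Given a plan containing $i$, the stage ends within that distance before $i$ with probability at most $\eta'$. Hence $\mathbb EJ\le K\eta'$. By (8), the sum in (P3) along the path to $\ell$ is at most
$$(1-\varepsilon)\bigl(1+K\eta'/P(\ell)\bigr)\le(1-\varepsilon)(1+\varepsilon)\le1.$$

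Let $Q$ consist of the items that violate the inequality in (P5) at some exit. By (P2), $|Q|\le N/\kappa$. Set all variables of these items at block nodes to zero. The resulting point lies in $\mathcal P$.

**Step 5: Credited gains.** If a cut occurs, we credit no play. Otherwise we credit the active plays of the actual run, within the first $K$ stages, that

1. produce a fitting exit outcome, or
2. lie in a quiet stage and have gain at most $\gamma'$.

In both cases we exclude light plays of items in $Q$. Let $\Gamma_\chi$ be the expected credited gain. Every uncredited positive gain belongs to a row of the following table. Expectations include the random coloring.

| Uncredited plays | Expected gain | Reason |
|---|---|---|
| Medium, or with gain in $(\gamma',\gamma]$ | $\le\varepsilon$ | (5) |
| Light and inactive | $\le\varepsilon$ | (6) |
| Heavy and inactive | $\le\Lambda/(\gamma C)\le\varepsilon$ | Lemma 1 after each heavy play; two colors agree with probability $1/C$ |
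| After stage $K$ | $\le\varepsilon$ | Step 2 and Lemma 1 |
| Before a loud outcome in the same stage | $\le\eta/2\le\varepsilon$ | (7); a plan has hazard at most $\eta/4$ |
| Light, with item in $Q$ | $\le N\gamma'/\kappa\le\varepsilon$ | Each item is played at most once |
| In a run with a cut | $\le2K\eta^2\le2\varepsilon$ | Cuts are independent of the run |

Thus $\mathbb E\,\Gamma_\chi\ge1-8\varepsilon$.

**Step 6: The gradient.** Fix $\chi$ and $y$. Put $\mu_\ell(o)=\mathbb Ef(o\mid R(z^\ell(y)))$. By (F1),
$$\langle\nabla G(y),y^*\rangle=\sum_\ell P(\ell)\sum_o\mu_\ell(o)\,z^\ell_o(y^*).\tag{9}$$

Let $X_1,X_2,\dots$ be the fitting outcomes of a run, and let $R$ be any set. We have
$$f(X_t\mid R\cup\{X_1,\dots,X_{t-1}\})\le\min\{g_t,f(X_t\mid R)\}.$$
The differences between $g_t$ and the left side are nonnegative, and they telescope to at most $f(R)$. Let $\ell$ be the final leaf of the walk. Averaging over $R=R(z^\ell(y))$ and using the concavity of the minimum gives
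$$\sum_{t\text{ credited}}\min\{g_t,\mu_\ell(X_t)\}\ge\sum_{t\text{ credited}}g_t-\Phi(z^\ell(y)).\tag{10}$$
The right side has expectation $\Gamma_\chi-G(y)$. It remains to compare the left side with (9).

Consider plays of the first type. Given that the walk visits $v$, it moves uncut to $w$ through an eligible exit outcome $o$ with probability at most $y^*_{w,o}/(1-\varepsilon)$. It then ends at a leaf $\ell$ below $w$ with probability $P(\ell)/P(w)$. Since $P(w)=P(v)q_w$, these plays contribute at most $1/(1-\varepsilon)$ times the exit terms of (9).

For the second type, the final leaf may be correlated with the outcomes. To handle this, fix any leaf $\ell'$. Consider the stages at whose positions the path to $\ell'$ has a quiet node. Let $s$ range over the active planned plays of items outside $Q$ in these stages. For a non-loud outcome $o$ of such a play, let $g_s(o)$ be its gain and put
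$$\psi_s(o)=\min\{g_s(o),\mu_{\ell'}(o)\}\,\mathbf 1\{g_s(o)\le\gamma'\}.$$
With $\omega_s$ denoting the planned outcome, define
$$S_{\ell'}=\sum_s\psi_s(\omega_s),\qquad\bar S_{\ell'}=\sum_s\ \sum_{o\text{ not loud}}\frac{p(o)}{1-\theta_s}\,\psi_s(o).$$
Revealing each plan one outcome at a time shows that $S_{\ell'}-\bar S_{\ell'}$ is a sum of martingale differences. Since $\psi_s(\omega_s)^2\le\gamma'g_s(\omega_s)$, its second moment is at most $2\gamma'$ by (7). Summing over all $\ell'$, we obtain for the random leaf $\ell$ that
$$\mathbb E|S_\ell-\bar S_\ell|\le\sqrt{2N\gamma'}\le\varepsilon.$$

If there is no cut, the plays of the second type contribute exactly $S_\ell$ to (10). We have $\psi_s\le\mu_\ell$ and $\theta_s\le\varepsilon$. By (8) and the definition of $y^*$, the expectation of $\bar S_\ell\mathbf 1\{\text{no cut}\}$ is therefore at most $1/(1-\varepsilon)^2$ times the quiet terms of (9).

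Altogether, $\langle\nabla G(y),y^*\rangle\ge(1-\varepsilon)^2(\Gamma_\chi-G(y)-\varepsilon)$. Since $\Gamma_\chi\le1$, this implies (4). ∎

### 4.3 The Greedy Algorithm

**Algorithm 2: Greedy over Skeletons**

1. For each tuple of Lemma 4, draw a random coloring. Enumerate all skeletons with denominators at most $N$ and all sets $Q$ with $|Q|\le N/\kappa$.
2. For each choice, start at the origin and repeat the following $1/\Delta$ times. Estimate $\nabla G(y)$, find a point of $\mathcal P$ maximizing the inner product with this estimate, and add $\Delta$ times that point.
3. Run Algorithm 1 on the final point with the largest estimated value of $G$.

*Proof of Theorem 3.* There are polynomially many choices, and each $\mathcal P$ has a description of polynomial size. Each final point is an average of points of $\mathcal P$, so it is feasible.

An outcome may have a huge value and a tiny probability, so we check the required precision. A point of $\mathcal P$ satisfies $z^\ell_o\le N^2p(o)$. If $z_o^\ell>0$, then by (P4) the action of $o$ can be played first, and $o$ then fits. Playing a single action has value at most one. Therefore
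$$\sum_oz^\ell_o\le N^2|A|,\qquad\sum_oz^\ell_of(o)\le N^2|A|.\tag{11}$$
By (F1), the second-order error of a greedy step is at most $\Delta^2N^4|A|^2$. We take $1/\Delta=\lceil N^4|A|^2/\varepsilon\rceil$.

The quantity $\mu_\ell(o)$ is the mean of a variable in $[0,f(o)]$. Polynomially many samples estimate it within $\varepsilon f(o)/(N^2|A|)$. By (11), this gives every inner product within $\varepsilon$. The same argument estimates $G(y)$ within $\varepsilon$, using any order on $E$ and the identity
$$\Phi(z)=\sum_o(1-e^{-z_o})\,\mathbb Ef\bigl(o\mid\{o'\in R(z):o'<o\}\bigr).$$
We take enough samples that all estimates are accurate with probability at least $1-\varepsilon$.

For the choice given by Lemma 4, each step then increases $G$ by at least $\Delta(\Gamma_\chi-6\varepsilon-G(y))$. Its final value is at least $(1-1/e)(\Gamma_\chi-6\varepsilon)$. Step 3 loses at most $2\varepsilon$ more. Lemma 3 and $\mathbb E\,\Gamma_\chi\ge1-8\varepsilon$ give an expected value of at least $1-1/e-O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

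## 5 Arbitrary Costs

**Theorem 4.** *For fixed $d$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm that produces a policy with budget $(1+\varepsilon)B$ and expected value at least $(1-1/e-\varepsilon)\mathrm{OPT}(B)$.*

*Proof.* Put $M=\lceil(2D+2)/\varepsilon\rceil$ and $\alpha=\varepsilon/3$. Since $L$ is linear in $D$, the condition of Lemma 2 holds for some $D=O(d/\varepsilon^2)$. The rounded instance then has a constant budget. Theorem 3 gives a policy for it with expected value at least $(1-1/e-\alpha)\widehat{\mathrm{OPT}}$. Lemma 2 converts this into a policy with budget $M+2D+2\le(1+\varepsilon)B$ and expected value at least $(1-1/e-2\alpha)(1-\alpha)\mathrm{OPT}(B)$. ∎

The constant $1-1/e$ cannot be improved. With deterministic unit costs, a random subset of $B$ of the selected items retains at least a $1/(1+\varepsilon)$ fraction of the value. A larger constant for all $\varepsilon$ would therefore contradict the query lower bound for a cardinality constraint (Nemhauser and Wolsey 1978; Vondrák 2013).

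If no single outcome nearly exhausts the budget, the margin can be taken out of the budget itself.

**Theorem 5.** *Fix an integer $k\ge1$, a number $\beta<1/k$, and $\varepsilon>0$. If $d=1$ and all costs are at most $\beta B$, a randomized polynomial-time algorithm produces a policy with budget $B$ and expected value at least*
$$\Bigl(\frac k{k+1}(1-1/e)-\varepsilon\Bigr)\mathrm{OPT}(B).$$

*Proof.* Let $\delta=(1-k\beta)/(k+1)$. Split $[0,B)$ into an initial interval of length $\delta B$ and $k$ further intervals of length $(\beta+\delta)B$. Say that a play *starts* at the total cost spent before it. For one of these intervals, the plays of the optimal policy that start in it have expected gain at most $\mathrm{OPT}(B)/(k+1)$. Simulate those plays and perform all others.

A play starting before the interval ends by $(1-\delta)B$, whatever its outcome. If a play starts after the interval, then the simulated plays have consumed at least $\delta B$. Hence the modified policy respects the budget $(1-\delta)B$. By submodularity,
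$$\mathrm{OPT}((1-\delta)B)\ge\frac k{k+1}\mathrm{OPT}(B).$$
Apply Theorem 4 to the budget $(1-\delta)B$ with accuracy $\min\{\varepsilon,\delta\}$. ∎

## 6 Arbitrary Costs without a Margin

Under the safe rule, a rare large cost acts as a deadline for starting an item. We use such deadlines to force many choices between one long item and a batch of short ones.

**Theorem 6.** *Under the safe rule with $d=1$ and no margin, no randomized algorithm making $2^{o(\sqrt n)}$ value queries achieves the ratio $0.585$. This holds for inputs of size polynomial in $n$ in which each item has one action with two outcomes, and $f$ depends only on the set of items played.*

*Proof.* Fix a large even $r$ and a small $\varepsilon>0$, and let $m$ tend to infinity. There are $2m$ groups. Group $w$ has the scale $s_w=(4m)^w$ and contains

- $r/2$ *long* items with usual cost $ms_w$ and deadline $s_w/2$;
- $rm$ *short* items with usual cost $s_w$ and deadline $(m-1/2)s_w$.

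Thus $n=\Theta(m^2)$. Let $B=(4m)^{2m+1}$. With probability $1-\varepsilon/n$, an item has its usual cost. Otherwise its cost is $B$ minus its deadline, which is larger. Under the safe rule, an item can be played exactly when the cost spent so far is at most its deadline.

From each group, a policy therefore plays either one long item and nothing else, or at most $m$ short items. Conversely, any such selection can be played in increasing order of groups if all costs are usual. This is because the earlier groups consume at most $2ms_{w-1}=s_w/2$. All costs are usual with probability at least $1-\varepsilon$.

We now define a random objective. Arrange the groups in $m$ pairs. Independently for each pair, put one group into $J_1$ and the other into $J_2$, uniformly at random. In each group of $J_1$, assign the long items by a random bijection to classes $C_1,\dots,C_{r/2}$. In each group of $J_2$, do the same with $C_{r/2+1},\dots,C_r$. Split the short items of group $w$ randomly into classes $D_{w,1},\dots,D_{w,r}$ of size $m$. For a set $S$ of items, put
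$$\phi_w(S)=H_r\Bigl(\frac{|S\cap D_{w,1}|}m,\dots,\frac{|S\cap D_{w,r}|}m\Bigr),$$
$$f(S)=H_r\Bigl(\frac{|S\cap C_1|}m,\dots,\frac{|S\cap C_r|}m\Bigr)+H_2\Bigl(\frac1m\sum_{w\in J_1}\phi_w(S),\ \frac1m\sum_{w\in J_2}\phi_w(S)\Bigr).$$
By monotonicity and property 1 of Theorem 2, applying $H_r$ to monotone submodular functions gives a monotone submodular function. So $f$ is a valid objective.

Selecting $C_r$ together with $D_{w,1}$ for all $w\in J_1$ has value at least $2-3\varepsilon$. Thus $\mathrm{OPT}(B)\ge2-5\varepsilon$.

Obtain $\bar f$ from $f$ by replacing the arguments of every $H_r$, and then those of $H_2$, by their mean. The function $\bar f$ does not depend on the random partitions. Fix a set $S$. By Hoeffding's bound, all arguments of each $H_r$ are close to their mean, except with probability $e^{-\Omega(m)}$. Once every $\phi_w(S)$ is replaced by its symmetrized value, each argument of $H_2$ is an average of $m$ independent variables, and the same bound applies. Property 3 now gives
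$$\Pr[f(S)\ne\bar f(S)]\le e^{-\Omega(m)}.$$

Fix the algorithm's random bits and the realized costs, and run it with the oracle $\bar f$. Its queries and its final set are then fixed. By a union bound, with probability $1-o(1)$ it behaves identically with the oracle $f$, and its final set $S$ satisfies $f(S)=\bar f(S)$.

Suppose that $S$ has long items in a fraction $a$ of the groups, and write $\rho=1-1/e$. Up to an error that vanishes as $r\to\infty$ and $\varepsilon\to0$, property 2 bounds $\bar f(S)$ by
$$2-e^{-2a}-\bigl(1-\rho(1-a)\bigr)^2\le2-\tfrac12\bigl(e^{-a}+1-\rho+\rho a\bigr)^2.$$
The expression in the last parentheses is smallest when $e^{-a}=\rho$, where it equals $1-\rho\ln\rho$. Up to an arbitrarily small error, the approximation ratio is therefore at most
$$1-\tfrac14(1-\rho\ln\rho)^2=0.5840\ldots<0.585.\qquad∎$$

## 7 Conclusion

With an arbitrarily small safety margin, adaptive submodular maximization with correlated random costs has the same approximation threshold $1-1/e$ as the deterministic problem. A Chebyshev margin reduces the costs to a constant grid, and continuous greedy over a tree of constant size then matches the optimal policy up to this factor. Under the safe rule, removing the margin makes the problem strictly harder.

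We have not determined the optimal ratio for unrestricted costs without a margin. In particular, it remains open whether $1-1/e$ is attainable there under the overflow rule.
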